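# Integral Energy-Constrained Dynamic Flows with Small Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum energy-constrained dynamic flow problem (ECDF) for indivisible packets: as many packets as possible must cross an $n$-node network by an exact deadline $T$, and each transmission takes one unit from the sender's battery. For batteries of constant size, the known approximation ratios are polynomial. If batteries hold one packet, we show that a ratio of $n^{1/2-\varepsilon}$ is NP-hard for arbitrary transit times, even in undirected networks. Our main result is that batteries of at least three packets allow an $O(\log(nT))$-approximation, provided that the bandwidth constraints are implied by the battery constraints. If the remaining links have bandwidth at least $\log n$, we get $O(\log^2(nT))$ in randomized pseudo-polynomial time. Both results rest on an approximate Menger theorem for length-bounded paths with congestion three. We also prove that no fixed battery size admits a constant ratio unless P = NP, even for uniform transit times.

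## 1 Introduction

**Indivisible Packets and Our Results:** Fekete, Hall, Köhler, and Kröller [8] introduced ECDF to describe how much data a battery-powered network can deliver in a given time. They gave approximation schemes for fractional flows with uniform transit times. For integral flows they proved NP-hardness and gave no algorithm.

Radios send whole packets, so we ask how much of the fractional optimum survives. The difficulty lies in the deadline. A minimum-cost flow controls the *average* travel time, which is enough if packets may arrive by time $2T$. With deadline $T$, a few packets may be very early and all others slightly late. Rounding the paths independently keeps the deadline, but overloads small batteries.

We call a link *binding* if its bandwidth is smaller than the batteries of both its ends. With one unit of energy per transmission, our results are as follows.

- With one packet per battery and arbitrary transit times, it is NP-hard to approximate within $n^{1/2-\varepsilon}$ (Theorem 1).
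- For every fixed battery size and uniform transit times, every constant ratio is NP-hard, and the integrality gap is unbounded (Theorem 3).
- In any digraph with nonnegative integer lengths, a fractional packing of $s$-$t$-paths of length at most $T$ can be made integral with congestion three and the same length bound, losing a factor $O(\log(nT))$ (Theorem 4).
- If all batteries hold at least three packets and no link is binding, there is an $O(\log(nT))$-approximation. For uniform transit times the ratio is $O(\log n)$ (Theorem 5). It is measured against the fractional optimum, whose gap is $\Omega(\sqrt n)$ for batteries of one packet.
- If all batteries hold at least three packets and binding links have bandwidth at least $\log_2 n$, there is a randomized pseudo-polynomial $O(\log^2(nT))$-approximation (Theorem 6).

The rest of this section reviews earlier work. Section 2 fixes the model and Section 3 contains the negative results. Sections 4 and 5 give the algorithms and can be read independently of Section 3. Section 6 covers other energy models.

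**Length-bounded paths:** Without binding links, integral ECDF asks for a maximum packing of short $s$-$t$-paths. This question goes back to Lovász, Neumann-Lara, and Plummer [16]. It is NP-hard [13] and APX-hard [4], and Baier et al. [2] studied its integrality gap.

Guruswami et al. [11] proved $|E|^{1/2-\varepsilon}$-hardness for edge-disjoint paths in two cases: one terminal pair in digraphs, and many pairs in undirected graphs. For one pair in undirected graphs we know of nothing beyond APX-hardness.

For capacities at least $B$ and paths of at most $h$ arcs, general packing algorithms achieve the ratio $O(h^{1/B})$ [3]. For many pairs in digraphs, a polynomial loss at constant congestion is unavoidable under a standard complexity assumption [6]. To our knowledge, no subpolynomial ratio was known for one pair at any constant congestion.

**Flows over time and sensor networks:** Our algorithm starts from the dual solution in Ford and Fulkerson's construction of maximum dynamic flows [10]. With a cost budget, dynamic flows become PP-hard even on a fixed graph [12], and the approximation schemes of Fleischer and Skutella [9] relax the deadline. Integral flows with batteries but no deadline were studied by Bodlaender et al. [5], and Nutov [18] gave a constant-factor approximation for them. Theorem 3 rules this out once a deadline is added.

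## 2 Problem and Definitions

We follow [8]. The network is an undirected graph $G=(V,E)$ with $n$ nodes, source $s$ and sink $t$. Each link $e$ has an integer transit time $\tau_e\geqslant0$ and an integer bandwidth $u_e\geqslant1$. Transit times are *uniform* if they all equal 1. The deadline is an integer $T\geqslant1$.

The *slack* of an $s$-$t$-walk $P$ is
$$\varrho(P)=T+1-\tau(P),$$
and $P$ is *feasible* if $\varrho(P)\geqslant 1$. A packet follows a feasible simple path $P$, starts in one of the rounds $0,\dots,\varrho(P)-1$, and never waits. In each round at most $u_e$ packets may enter link $e$, counting both directions.

Until Section 6 we use the trivial energy model of [8]: node $v$ may send at most $C_v\in\mathbb N\cup\{\infty\}$ packets in total, and $C_t=\infty$. A network has *battery size* $B$ if $C_s=\infty$ and $C_v=B$ for all $v\neq s,t$.

Let INT be the maximum number of packets that can be delivered. Let OPT be the optimum when packets are divisible. The *gap* is OPT/INT.

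A link $e=vw$ is *binding* if $u_e<\min\{C_v,C_w\}$. The bandwidth of any other link is respected whenever the batteries are. We write $[k]=\{1,\dots,k\}$.

## 3 Gaps and Complexities

No network in this section has a binding link. We begin with battery size one.

**Theorem 1.** *For every $\varepsilon>0$, it is NP-hard to approximate* INT *within $n^{1/2-\varepsilon}$ in networks with battery size 1 and arbitrary transit times.*

*Proof.* We use a triangular array of crossings, as in [11]. Our crossing is in the spirit of Eilam-Tzoreff's result that two disjoint paths are hard to find if one of them must be shortest [7].

Take a 3-SAT formula $\varphi$ with $p$ clauses and $q$ variables, each variable occurring with both signs. A *crossing* has nodes $a_0,\dots,a_p$, nodes $b_0,\dots,b_q$, and one node for each occurrence of a literal. *Clause links* join each occurrence in clause $j$ to $a_{j-1}$ and $a_j$. *Variable links* form two paths from $b_{i-1}$ to $b_i$, one through the positive and one through the negative occurrences of variable $i$.

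An $a_0$-$a_p$-path of clause links contains all the $a_j$ and one occurrence per clause. A $b_0$-$b_q$-path disjoint from it can use only variable links. For each variable it must take a side with no chosen occurrence. Hence two such paths exist iff $\varphi$ is satisfiable.

Take a crossing $Y_{ij}$ for all $1\leqslant i<j\leqslant k$. *Route* $i$ is a chain whose consecutive members are joined by links. It consists of

- a node $s_i$,
- the crossings $Y_{ik},\dots,Y_{i,i+1}$, each passed from $a_0$ to $a_p$,
- the crossings $Y_{i-1,i},\dots,Y_{1i}$, each passed from $b_0$ to $b_q$, and
- the sink $t$.

In $Y_{ij}$, the clause links belong to route $i$ and the variable links to route $j$. Links of route $i$ have transit time $n^i$. Put $T=n^{k+1}$ and add links $ss_i$ with transit time $T-n^{i+1}+1$. A simple path that starts with $ss_i$ is then feasible iff it continues on links of routes $1,\dots,i$ only.

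If $\varphi$ is satisfiable, the $k$ routes deliver $k$ packets. Conversely, suppose that two packets are delivered, starting via $s_i$ and $s_j$ with $i<j$. The first must traverse every $Y_{ij'}$ with $j'>i$ on clause links. The second starts in the region formed by all $s_{i'}$ and $Y_{i'j'}$ with $i'>i$. Every link out of this region leads to $s$ or to the node $b_0$ of some $Y_{ij'}$. The nodes $a_0$ and $a_p$ of these crossings are exhausted, so the second packet traverses one of them from $b_0$ to $b_q$. Thus $\varphi$ is satisfiable.

So INT is either $k$ or at most 1. Since $n=O(k^2|\varphi|)$, the choice $k=|\varphi|^{\lceil1/\varepsilon\rceil}$ proves the claim. $\square$

For uniform transit times, a standard grid example (cf. [2]) gives a polynomial gap.

**Lemma 1.** *With battery size 1 and uniform transit times, the gap can be $\Omega(\sqrt n)$.*

*Proof.* Take the grid on $\{(x,y):0\leqslant x\leqslant y\leqslant k\}$ and add diagonal links from $(i,i)$ to $(i+1,i+1)$. Join $s$ to $(0,y)$ by a path of $y+1$ links, and $(x,k)$ to $t$ by a path of $k-x+1$ links. Let $T=2k+1$.

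Every feasible path needs a diagonal link, so it meets all three sides of the triangle. By planarity any two such paths intersect, and $\mathrm{INT}=1$. The $k$ paths that use row $i$, one diagonal link and column $i+1$ are feasible, and they use each inner node at most twice. Hence $\mathrm{OPT}\geqslant k/2$, while $n=O(k^2)$. $\square$

For larger batteries the obstacle is that packets are interchangeable: two packets that meet may swap their remaining paths. We first build a module in which few packets can keep to their own tracks. Then we use the deadline to limit how often they can leave them.

Fix integers $B\geqslant1$ and $Q>B$. Let $\Gamma$ be a graph with $\nu$ vertices, maximum degree below $Q$, chromatic number $\chi$, and independence number $\alpha\nu$. Put
$$\ell=2Q^{B+5},\qquad M=\ell^2Q^3,\qquad K=\nu QM,\qquad k=\min\{K,\,2(B+1)^\ell\}.$$

**Lemma 2.** *There is a layered digraph, the* module*, that is a union of $K$ paths, the* tracks*. Each track has $\ell+1$ arcs, a private input node and a private output node. Every node lies on one track or on $B+1$ tracks. Moreover:*

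1. *The tracks have ranks in $\{0,\dots,k-1\}$ such that the only directed path from the input of a track to an output of the same rank is the track itself.*
2. *The tracks can be colored with $\chi$ colors such that each node lies on at most $B$ tracks of any color.*
3. *A set of tracks that uses each node at most $B$ times has size at most $\gamma K$, where $\gamma=4\alpha+(4B+1)/Q$.*

*For fixed $B$ and $Q$, the module and the ranks can be computed in polynomial time.*

*Proof.* We make paths unique by means of increment vectors, as is done in [6]. A *ray* is a pair $(d,p)$ with direction $d\in[Q]$ and origin $p\in[\ell Q]\times[\ell Q^2]$. There are $QM$ rays. In step $i\in[\ell]$ the ray visits the *site* $(i,\,p+i(d,d^2))$. There are at most $4\ell M$ sites, and each is visited by at most one ray of each direction. A set of rays is *heavy* at a site if more than $B$ of its rays visit it.

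Give each site a *tag* $(c;d_0,\dots,d_B)$, consisting of a number $c\in[Q]$ and $B+1$ distinct directions. We want the following property.

$(*)$ Let $c\in[Q]$, and let $S,S'$ be sets of rays that are both heavy at $\ell M/Q^2$ or more common sites. Then some site has a tag $(c;d_0,\dots,d_B)$ such that its ray of direction $d_0$ is in $S$ and its rays of directions $d_1,\dots,d_B$ are in $S'$.

Choose the tags independently and uniformly. A site where both sets are heavy succeeds with probability at least $Q^{-B-2}$. So $(*)$ fails with probability at most
$$Q\cdot4^{QM}\exp(-\ell M/Q^{B+4})=Q\,(4/\mathrm e^2)^{QM}<1.$$
The tags do not depend on $\Gamma$ and can be found by exhaustive search.

Orient the edges of $\Gamma$ and color them properly with $Q$ colors, using Vizing's theorem. For each vertex $v$ and each ray, create a track with nodes in layers $0,\dots,\ell+1$. Consider a site in step $i$ with tag $(c;d_0,\dots,d_B)$ that is visited by rays of all these directions. For each edge $(v,w)$ of color $c$, identify the layer-$i$ nodes of $B+1$ tracks through this site: the track of $v$ with direction $d_0$ and the tracks of $w$ with directions $d_1,\dots,d_B$. No node takes part in two identifications, because each edge color is a matching.

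(1) Suppose a path leads from the input to the output of a track with direction $d$. The directions of its arcs have mean $d$ and mean square $d^2$, so they all equal $d$. Tracks that share a node have distinct directions, so the path is the track itself. Each input reaches at most $(B+1)^\ell$ outputs, and each output is reached by at most that many inputs. Greedy coloring with $k$ ranks therefore separates any two tracks for which the input of one reaches the output of the other.

(2) Give each track the color of its vertex in a proper coloring of $\Gamma$.

(3) Let $S$ be such a set, and let $S_v$ be the set of rays whose track for $v$ is in $S$. By $(*)$, for each edge $vw$ there are fewer than $\ell M/Q^2$ sites where $S_v$ and $S_w$ are both heavy. At any site, the number of vertices $v$ with $S_v$ heavy is at most $\alpha\nu$ plus the number of edges with two heavy ends. Counting visits of tracks to sites gives
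$$\ell|S|\leqslant4\ell M\,(B\nu+Q\alpha\nu)+Q\cdot\nu Q\cdot\ell M/Q^2=\ell\gamma K.\qquad\square$$

**Lemma 3.** *Let $D=\lceil8k^2\ln(2Q)\rceil$ and $N=K^D$. There is a network with battery size $B$, with $O(D\ell N)$ nodes and links, and with deadline $T=O(D\ell(D+1)^{k^D})$, such that*
$$\mathrm{OPT}\geqslant N/2\qquad\text{and}\qquad N/\chi\leqslant\mathrm{INT}\leqslant(8B\alpha+12B^2/Q)\,N.$$

*Proof.* A *position* is a $D$-tuple $z$ of tracks. The network has $D$ stages. Stage $j$ contains one copy of the module for each way of fixing all coordinates other than the $j$-th. The inputs and outputs of a stage are thus labeled by positions. Link $s$ to all inputs of stage 1. Link output $z$ of each stage to input $z$ of the next stage, or to $t$ after stage $D$. All links are undirected and have bandwidth $B$.

Put
$$w(z)=(D+1)^{\sum_j\mathrm{rank}(z_j)\,k^{j-1}},\qquad\Lambda=(D+1)^{k^D}.$$
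The transit time of a link is $\Lambda$ plus a toll. The toll is $\Lambda-Dw(z)$ on the link from $s$ to input $z$. It is $w(z)$ on a link leaving output $z$, and 0 elsewhere.

A path that always moves forward has $h=D(\ell+2)+1$ links, and any other $s$-$t$-path has at least $h+2$. Let $T=(h+1)\Lambda$. A path starting at position $z$ is then feasible iff it moves forward and its $D$ output tolls sum to at most $Dw(z)$.

In particular, the path that keeps position $z$ throughout is feasible. Sending $1/2$ along each of these paths shows $\mathrm{OPT}\geqslant N/2$. Next, group the positions by the sum of the colors of their coordinates modulo $\chi$. Within any copy of the module, one group uses tracks of a single color. The largest group gives $\mathrm{INT}\geqslant N/\chi$.

Now take any integral solution, and a packet that starts at $z$ and ends at $y$. After stage $j$ its position is $(y_1,\dots,y_j,z_{j+1},\dots,z_D)$. If $\mathrm{rank}(y_j)>\mathrm{rank}(z_j)$, the toll at this position is at least $(D+1)w(z)$, which is too much. Hence
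$$\mathrm{rank}(y_j)\leqslant\mathrm{rank}(z_j)\quad\text{for all }j.$$
In case of equality the packet follows a track in stage $j$, by Lemma 2(1).

Let $R(z)=\sum_j\mathrm{rank}(z_j)$. By Hoeffding's inequality, $R$ differs from its mean by $D/4$ or more on at most a fraction $2\exp(-D/(8k^2))\leqslant1/Q$ of the positions. At most $B$ packets start at any position, and at most $B$ end there. So all but $2BN/Q$ packets have $R(z)-R(y)<D/2$. Each of these follows a track in more than $D/2$ stages.

By Lemma 2(3), at most $B\gamma K$ packets follow a track in any one copy of the module. There are $DN/K$ copies. Therefore
$$\mathrm{INT}\leqslant2B\gamma N+2BN/Q\leqslant(8B\alpha+12B^2/Q)\,N.\qquad\square$$

**Theorem 2 (Khot [14]; see also [17]).** *For every sufficiently large $q$ there is a $\Delta$ such that, for graphs of maximum degree at most $\Delta$, it is NP-hard to distinguish $\chi\leqslant q$ from $\alpha\leqslant q^{-(\log q)/25}$.*

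**Theorem 3.** *Fix any battery size $B\geqslant1$. For uniform transit times, it is NP-hard to approximate* INT *within any constant factor, and the gap can be $\Omega((\log\log n)^{1/(6B+45)})$. For arbitrary transit times, the gap can be $\Omega((\log n)^{1/(6B+45)})$.*

*Proof.* Subdividing the links in Lemma 3 makes the transit times uniform. It changes neither INT nor OPT and multiplies the size by at most $T$.

Apply Lemma 3 to the graphs of Theorem 2, with a constant $Q>\max\{B,\Delta,q^2\}$. Then $k$, $D$ and $T$ are bounded by constants, so the reduction is polynomial. For large $q$ it separates $\mathrm{INT}\geqslant N/q$ from $\mathrm{INT}\leqslant20B^2N/q^2$. This ratio is arbitrarily large.

For the gap, let $\Gamma$ be the complete graph on $Q$ vertices. The gap is then at least $Q/(40B^2)$, and $K=4Q^{2B+15}$. We have $\log n=O(K^3)$ before subdividing and $\log\log n=O(K^3)$ afterwards. $\square$

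## 4 Algorithm for Networks without Binding Links

In this section $H$ is a digraph with integer lengths $\tau_e\geqslant0$, in which no arc enters $s$ or leaves $t$. We are given a flow $x=(x_P)$ on feasible $s$-$t$-walks. Let $X_e$ be its load on arc $e$, counting repeated traversals, and let $\bar X_e=\lceil X_e\rceil$. Arcs without load are deleted.

The example of Lemma 1 explains the plan. There, the diagonal is a single path that saves enough time for many packets. In general, we find a family of paths that carries all the savings, and cut these paths into stretches. One flow brings a packet to each stretch, and another takes it to the sink. The two flows and the stretches account for the congestion of three.

For a potential $\pi$ with $\pi_s=0$ and $\pi_t=T+1$, the *reduced length* of an arc $e=(v,w)$ is $r_e=\tau_e+\pi_v-\pi_w$. We call $r_e^+=\max\{r_e,0\}$ its *loss* and $r_e^-=\max\{-r_e,0\}$ its *gain*. Every $s$-$t$-walk satisfies
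$$\varrho(P)=r^-(P)-r^+(P).\tag{1}$$
So a walk is feasible iff it gains more than it loses. The following lemma is the duality underlying [10].

**Lemma 4.** *There are an integral potential with values in $[0,T+1]$ and a multiset of feasible $s$-$t$-paths, called* lines*, with the following properties. Each arc $e$ lies on at most $\bar X_e$ lines. It lies on exactly $\bar X_e$ lines if $r_e<0$, and on none if $r_e>0$.*

*Proof.* Maximize $(T+1)|g|-\sum_e\tau_eg_e$ over static $s$-$t$-flows $g$ with $0\leqslant g\leqslant\bar X$, where $|g|$ is the flow value. The dual problem minimizes $\sum_e\bar X_er^-_e$ over potentials with $\pi_s=0$ and $\pi_t=T+1$. Both have integral optima. Truncating $\pi$ to $[0,T+1]$ increases no gain, since $\tau\geqslant0$.

By complementary slackness, $g_e=\bar X_e$ if $r_e<0$, and $g_e=0$ if $r_e>0$. Decompose $g$ into unit paths and cycles. A cycle has nonnegative reduced length and no loss, hence no gain. Discard the cycles and the paths without gain. The remaining paths are feasible by (1). $\square$

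Fix this potential and these lines. By (1), every walk of $x$ has gain at least 1. Its *scale* is the power of two $\sigma$ with $\sigma\leqslant r^-(P)<2\sigma$.

**Lemma 5.** *Suppose that the walks of scale $\sigma$ carry total flow $F'$. Then there are feasible simple $s$-$t$-paths $W_1,W_2,\dots$ that together use each arc $e$ at most $3\bar X_e$ times and satisfy*
$$\sum_i\min\{1,\varrho(W_i)/\sigma\}\geqslant F'/82.\tag{2}$$
*They can be found in time polynomial in the input size and the value of $x$.*

*Proof.* Let $X'_e\leqslant X_e$ be the load of the walks of scale $\sigma$. On each line through $e$, give the arc $e$ the *mass*
$$\mu_e=\frac{X'_e}{\bar X_e}\cdot\frac{r_e^-}{2\sigma}.$$
We use three facts.

- Every arc has mass below 1, because $X'_e>0$ implies $r^-_e<2\sigma$.
- A part of a line with mass $\mu$ has gain at least $2\sigma\mu$ and no loss.
- An arc with positive gain lies on exactly $\bar X_e$ lines, so the lines have total mass $\sum_eX'_er^-_e/(2\sigma)\geqslant F'/2$.

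*Cutting the lines.* Scan each line from $s$, and close a *piece* as soon as its mass reaches 1. Pieces have mass in $[1,2)$. Group the pieces of each line, in order, into *stretches* of seven. Let $N$ be the total number of stretches.

A stretch has mass below 14. What remains of a line $L$ has mass below 13, and also at most $r^-(L)/(2\sigma)=\varrho(L)/(2\sigma)$. Hence
$$F'/2\leqslant14N+13\sum_L\min\{1,\varrho(L)/\sigma\}.\tag{3}$$

*Reaching the stretches.* Add a sink with demand 1 for each stretch. Connect the tails of all arcs of its first piece to this sink, at no cost. Give each arc $e$ of $H$ capacity $\bar X_e$ and cost $r_e^+$. We claim that all demands can be met from $s$ at total cost at most $2\sigma N$.

For each walk $P$ of scale $\sigma$ and each traversal of an arc $e$ by $P$, take the prefix of $P$ before this traversal, with weight $x_Pr_e^-/(2\sigma)$. The prefixes of $P$ have total weight at most $x_P$, so together all prefixes respect the capacities. Each has cost at most $r^+(P)<2\sigma$ per unit, by (1).

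The prefixes that stop in front of $e$ have total weight $X'_er^-_e/(2\sigma)=\bar X_e\mu_e$. This is enough to offer $\mu_e$ units to each line through $e$. Every first piece is thus offered at least one unit. Reducing the weights until every sink receives exactly one unit proves the claim.

By the integrality of minimum-cost flows, there are $N$ *access paths*, one from $s$ to the first piece of each stretch. They use each arc at most $\bar X_e$ times and have total loss at most $2\sigma N$. The same argument with suffixes gives $N$ *exit paths*, one from the last piece of each stretch to $t$, with the same bounds.

*Joining the parts.* For each stretch, follow its access path, then the line, then its exit path. These $N$ walks use each arc at most $3\bar X_e$ times. Each contains the five middle pieces of its stretch and so gains at least $10\sigma$. Their total loss is at most $4\sigma N$, so at least $N/2$ of them lose at most $8\sigma$. By (1), these have slack at least $2\sigma$. Removing cycles makes them simple and increases neither lengths nor loads.

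For these paths the left side of (2) is at least $N/2$. The lines themselves are a second candidate solution. If the better candidate achieves the value $Z$ in (2), then (3) gives $F'/2\leqslant28Z+13Z$. $\square$

**Algorithm 1.** Rounding a length-bounded flow

1. Compute the potential and the lines for the capacities $\bar X$.
2. Choose the scale that carries the most flow, and cut the lines into stretches.
3. Compute the access paths and the exit paths by two minimum-cost flows.
4. Return the lines or the feasible joined paths, whichever are more numerous.

**Theorem 4.** *In a digraph with nonnegative integer lengths, let $x$ be a flow of value $F$ on $s$-$t$-paths of length at most $T$ with at most $h$ arcs. In polynomial time one can find a multiset of at least*
$$\frac{F}{82\log_2\big(2h(T+1)\big)}$$
*$s$-$t$-paths of length at most $T$ that uses each arc $e$ at most $3\lceil X_e\rceil$ times.*

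*Proof.* If $F$ is at least twice the number of paths of $x$, round every $x_P$ down. Otherwise $F$ is polynomially bounded and we run Algorithm 1. The gain of every path lies between 1 and $h(T+1)$, so there are at most $\log_2(2h(T+1))$ scales. Apply Lemma 5 to the one with the most flow. $\square$

To apply this to ECDF, we obtain $H$ from $G$ by splitting nodes. Each node $v\neq t$ becomes a *node arc* $(v^-,v^+)$ of length 0. Each link $vw$ becomes two *link arcs* $(v^+,w^-)$ and $(w^+,v^-)$ of length $\tau_{vw}$. The source is $s^-$ and the sink is $t^-$. Arcs entering the source or leaving $t$ are omitted.

**Theorem 5.** *Suppose that $C_v\geqslant3$ for all $v$ and that no link is binding. Then a deterministic polynomial-time algorithm delivers $\Omega(\mathrm{OPT}/\log(nT))$ packets. For uniform transit times it delivers $\Omega(\mathrm{OPT}/\log n)$ packets.*

*Proof.* Without binding links, all flow may start in round 0. So OPT is the maximum value of a flow in $H$ on paths of length at most $T$, with capacities $C_v$ on the node arcs. This problem has an FPTAS that lists its paths [1]. Compute a flow of value at least $\mathrm{OPT}/2$, divide it by 6, and apply Theorem 4 with $h\leqslant2n$.

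Node $v$ then sends at most $3\lceil C_v/6\rceil$ packets. This is at most $C_v$ whenever $C_v\geqslant3$. For uniform transit times, we may first replace $T$ by $\min\{T,n\}$. $\square$

## 5 Algorithm for Networks with Binding Links

If links are binding, packets must be spread over time. A fractional solution may use one link over a long period, although each of its paths has little slack. After rerouting, the packets might all reach that link together. The next lemma shows that such a long period implies large gains, which Lemma 5 converts into slack.

**Lemma 6.** *Let $\pi$ be any potential. If flow follows a walk $P$ and arrives by time $T$, then it visits each node $v$ of $P$ in a round between $\pi_v-r^-(P)$ and $\pi_v+r^-(P)-1$.*

*Proof.* The part of $P$ before the visit has length at least $\pi_v-r^-(P)$. The part after it has length at least $T+1-\pi_v-r^-(P)$. $\square$

**Theorem 6.** *Suppose that $C_v\geqslant3$ for all $v$ and that every binding link has bandwidth at least $U\geqslant 1$. Then a randomized algorithm finds a feasible integral solution of expected value*
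$$\Omega\!\left(\frac{\mathrm{OPT}}{n^{1/U}\log^2(nT)}\right),$$
*in time polynomial in the input size, $T$ and* OPT. *For $U\geqslant\log_2n$ the ratio is $O(\log^2(nT))$.*

*Proof.* Solve the fractional problem in the time-expanded network, allowing walks that revisit nodes of $G$. Its value is some $F\geqslant\mathrm{OPT}$. Decompose the solution into walks of $H$ with starting times, each with at most $2n(T+1)$ arcs. Divide it by 6 and call the result $x^{(J)}$, where $J=\lceil\log_2(T+1)\rceil$.

*Choosing a scale.* For $j=J,\dots,1$, apply Lemma 4 to $x^{(j)}$. Remove the walks whose scale under this potential is at least $2^{j-1}$, and call the rest $x^{(j-1)}$. We claim that
$$x^{(j)}\text{ has load at most }2^{j+1}u_e\text{ on each arc of link }e.\tag{4}$$
For $j=J$ this holds because there are only $T+1$ rounds. The walks of $x^{(j-1)}$ have gain below $2^{j-1}$ under the $j$-th potential. By Lemma 6, they all enter any given arc within one window of $2^j$ rounds. This proves (4) for $j-1$.

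Every walk is eventually removed, and all gains are at most $2n(T+1)^2$. Hence there are a step $j$ and a scale $\sigma\geqslant2^{j-1}$ such that the walks of $x^{(j)}$ with scale $\sigma$ carry flow $F'=\Omega(F/\log^2(nT))$.

Apply Lemma 5 to $x^{(j)}$ and $\sigma$. As in Theorem 5, the resulting paths $W_i$ respect all batteries. By (4), each link $e$ lies on at most
$$2\cdot3\cdot2^{j+1}u_e\leqslant24\sigma u_e\tag{5}$$
of them.

*Choosing starting times.* We use random delays, as is common in packet routing [15]. Let $p=(2n)^{-1/U}/66$. Independently for each $i$, send a packet along $W_i$ with probability $p\min\{1,\varrho(W_i)/\sigma\}$. It starts in a uniformly random round from $0,\dots,\varrho(W_i)-1$.

Each particular starting round has probability at most $p/\sigma$. By (5), the expected number of packets entering $e$ in a given round is at most $24pu_e$.

Condition on one packet and its starting round, and let $e$ be a binding link on its path. The probability that $u_e$ or more other packets enter $e$ in the same round is at most
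$$\frac{(24pu_e)^{u_e}}{u_e!}\leqslant(66p)^{u_e}\leqslant\frac1{2n}.$$
Delete every packet to which this happens on some binding link. The remaining packets respect all bandwidths, and each packet survives with probability at least $1/2$. By (2), the expected value is at least $pF'/164$.

The running time is polynomial in the input size, $T$ and $F$. The bound just proved shows that $F=O(n\log^2(nT))\cdot\mathrm{OPT}$. $\square$

## 6 Extensions

**General energy costs:** In [8], sending and receiving over link $e$ cost $c^{\mathrm s}_e$ and $c^{\mathrm r}_e$. Let $\hat c_v$ be the largest sending cost plus the largest receiving cost at $v$. Now call a link binding unless the batteries alone limit it to $u_e$ packets. Theorems 5 and 6 remain true if $C_v\geqslant4\hat c_v$ for all $v$.

To see this, we sort by cost, as Shmoys and Tardos do [19]. Let the links at $v$ have sending costs $c_1\geqslant\dots\geqslant c_d$, and put $c_{d+1}=0$. In $H$, attach the outgoing link arcs to a chain of arcs of length 0, such that chain arc $i$ is used exactly by the walks that leave over links $1,\dots,i$. The sending energy is the sum of the loads of the chain arcs, weighted by $c_i-c_{i+1}\geqslant0$. Treat receiving in the same way.

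Rounding turns each load $X$ into at most $3X+3$. If we divide the fractional flow by 12 instead of 6, node $v$ spends at most $C_v/4+3\hat c_v\leqslant C_v$. The graph $H$ grows only polynomially. The fractional problem in Theorem 5 is still a packing problem whose pricing step is a restricted shortest path, so the method of [1] applies.

**Temporally repeated flows:** For uniform transit times and $T>2n$, it is shown in [8] that flows with constant path rates achieve at least half of OPT. In the trivial energy model, Section 5 gives a bound for all deadlines and all transit times.

The fractional problem is invariant under scaling, so we may assume $C_v\geqslant3$. Send flow along each path $W_i$ of Theorem 6 at the rate $\frac1{24}\min\{1/\varrho(W_i),1/\sigma\}$, in all of its starting rounds. This is feasible by (5). By (2), its value is $\Omega(\mathrm{OPT}/\log^2(nT))$.

## 7 Conclusion and Open Problems

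For uniform transit times and no binding links, the price of indivisible packets drops from polynomial to at most logarithmic when batteries grow from one packet to three. It is not constant for any fixed battery size.

Our bounds are not tight. For fixed $B\geqslant3$, the gap in this setting lies between $(\log\log n)^{\Omega(1)}$ and $O(\log n)$. Both bounds come from packets whose gains have very different scales, and a better algorithm would have to serve many scales at once.

The case of two packets is also open, since a node may lie on an access path, a stretch and an exit path. Finally, we do not know whether Theorem 6 holds with a polylogarithmic ratio for binding links of constant bandwidth.
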